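# THE MINIMAX PRICE OF WORST-CASE RETENTION IN SPARSE PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The worst-case retention criterion scores a set of $s$ features by the smallest fraction it keeps of any of the $k$ leading population variances. It was proposed for budgets below the true sparsity $m$, but its statistical guarantee covers only $s\ge m$. We determine what share of the optimal retention can be secured, with probability tending to one, from $n$ Gaussian samples in dimension $d$. We assume an eigengap, $s\gg k$ and $n\gg s\ln(ed/s)$, which is enough data to optimize the trace criterion almost exactly. If $L=\min\{m\ln(ed/m)/n,\sqrt{d/n}\}$ tends to infinity, the minimax share is of order $1/\min\{k,\,e\ln L\}$. This expression is asymptotically exact, including the constant $e$, when $k=o(\ln L)$ or $k\ge\ln^5L$. In particular, for growing $k$ a constant share requires order $m\ln(ed/m)$ samples, even when the budget is far below $m$. The lower bound applies to every estimator, and the matching estimator uses exhaustive search. We also show that normalizing by the sample eigenvalues, as originally proposed, can be inconsistent whenever $n=o(d)$ in this regime, even if $s=m$.

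## 1 INTRODUCTION

Sparse principal component analysis makes the sample size depend on the number of features used and only logarithmically on the dimension [9, 14]. For the trace criterion this remains true when the budget $s$ is too small to contain the leading eigenvectors. Once $n\gg s\ln(ed/s)$, every $s\times s$ principal submatrix of a Gaussian covariance is known to small relative error, so the best support in the sample is nearly the best in the population.

A recent paper [3] observes that under such a budget the trace can discard a weak component entirely. It proposes to maximize the worst-case retention instead, whose population form is

$$R_{\mathbf\Sigma}(S)=\min_{j\in[k]}\frac{\lambda_j(\mathbf\Sigma_S)}{\lambda_j(\mathbf\Sigma)},\qquad |S|\le s. \tag{1}$$

Its Theorem 7 and Corollary 11 give recovery from order $s\ln d$ samples, with suitable normalizers, when the budget covers the true support. The motivation for (1), however, is the case in which the true support has $m>s$ coordinates. We ask how far the guarantee extends to that case.

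The obstacle is the denominator. An eigenvalue whose eigenvector is spread over many coordinates can be far above the noise level and still be undetectable. Such eigenvalues decide which component is worst served, and hence where the budget should go. An estimator can therefore know the spectrum of every feasible submatrix without knowing which support is good.

We quantify the resulting loss. The denominators can be uncertain by a factor polynomial in $d/n$, but the loss in retention is only logarithmic, and we identify its leading constant.

### CONTRIBUTIONS

All results concern Gaussian data with $s\gg k$ and $n\gg s\ln(ed/s)$.

- **A lower bound for every estimator.** When $L\to\infty$, no method secures more than $O(1/\min\{k,e\ln L\})$ of the optimal retention. The implied constant is $1+o(1)$ if $k=o(\ln L)$ or $k\ge\ln^5L$.
- **An estimator that attains it.** We merge one support for each multiplicative scale of variance. The method needs no bound on the condition number and no spiked structure. It is not polynomial-time.
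- **A counterexample for sample-eigenvalue normalizers.** If $n=o(d)$, every global maximizer of the empirical program in [3] can miss the leading eigenspace by a constant angle, with $k=2$, $s=m$ and a bounded spectrum.

**Notation.** Eigenvalues are listed in decreasing order and padded with zeros, and $\lambda_j$ abbreviates $\lambda_j(\mathbf\Sigma)$. The principal submatrix on $S$ is $\mathbf\Sigma_S$, and $\|\cdot\|$ is the Euclidean or operator norm. The symbol $\oplus$ denotes a block-diagonal sum. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 PROBLEM FORMULATION

**The setting.** We use the covariance model of [3, 10], with the true sparsity separated from the budget.

**Setting 1.** Let $\Theta(d,m,k)$ be the set of positive semidefinite $d\times d$ matrices with $\lambda_k>0$ and $\lambda_{k+1}\le\lambda_k/2$ whose top-$k$ eigenspace is supported on at most $m$ coordinates. We observe $n$ independent samples from $\mathcal N(\mathbf 0,\mathbf\Sigma)$, with sample covariance $\widehat{\mathbf\Sigma}$. Limits are taken along any sequence of parameters with $k\le m\le d$, $s\le d$ and

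$$s/k\to\infty,\qquad s\ln(ed/s)/n\to0. \tag{2}$$

We write

$$D=m\ln(ed/m),\qquad L=\min\{D/n,\ \sqrt{d/n}\},\qquad \mathrm{OPT}(\mathbf\Sigma)=\max_{|S|\le s}R_{\mathbf\Sigma}(S).$$

An estimator is any rule, possibly randomized, that returns a support $\hat S$ with $|\hat S|\le s$. It may depend on $k$, $s$ and $m$. A sequence $\alpha$ is an **attainable share** if some estimator satisfies

$$\inf_{\mathbf\Sigma\in\Theta(d,m,k)}\ \mathbb P_{\mathbf\Sigma}\big[R_{\mathbf\Sigma}(\hat S)\ge\alpha\,\mathrm{OPT}(\mathbf\Sigma)\big]\to1.$$

By interlacing, no subspace supported on $S$ retains more than $R_{\mathbf\Sigma}(S)$. Our lower bounds therefore also apply to estimators that return a row-sparse subspace.

**Proposition 1 (When nothing is lost).** *In Setting 1, the trace criterion $\sum_{j\le k}\lambda_j(\mathbf\Sigma_S)$ can be maximized within a factor $1-o(1)$ with probability tending to one. The same holds for $R_{\mathbf\Sigma}$ if $\lambda_1,\dots,\lambda_k$ are known, or if $n/D\to\infty$ (proved in Appendix B.1).*

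**The minimax share.** Our main result covers the opposite case, $n=o(D)$. Since $D\le d$, this is equivalent to $L\to\infty$.

**Theorem 2 (Minimax share).** *In Setting 1, suppose that $L\to\infty$, and put*

$$\alpha^\star=\frac1{\min\{k,\ e\ln L\}}.$$

*(i) A share $(1-o(1))\alpha^\star$ is attainable.*

*(ii) Every attainable share satisfies $\limsup\alpha/\alpha^\star\le16$.*

*(iii) If $k=o(\ln L)$ or $k\ge\ln^5L$, every attainable share satisfies $\limsup\alpha/\alpha^\star\le1$.*

Part (i) follows from Theorem 7, and parts (ii) and (iii) from Theorem 11. For example, take $d=n^4$, $m=n^2$, $s=n^{1/2}$ and $k=n^{1/4}$. The trace can be optimized almost exactly, whereas the best share of the worst-case retention is $(1+o(1))/(e\ln n)$.

**Corollary 3 (Sample complexity).** *In Setting 1:*

*(i) For fixed $k$, the best attainable share is $1-o(1)$ if $n/D\to\infty$ and $1/k+o(1)$ if $n/D\to0$.*

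*(ii) For $k\to\infty$, a share bounded away from zero is attainable if and only if $n=\Omega(D)$ (proved in Appendix B.9).*

**Sample eigenvalues are poor normalizers.** The program in [3] maximizes

$$\widehat R(\mathbf V)=\min_{j\in[k]}\frac{\lambda_j(\mathbf V^\top\widehat{\mathbf\Sigma}\mathbf V)}{\lambda_j(\widehat{\mathbf\Sigma})}$$

over matrices with $k$ orthonormal columns and at most $s$ non-zero rows. It can fail even where Proposition 1 says that nothing need be lost.

**Proposition 4 (Failure of the empirical program).** *In Setting 1, let $k=2$, $m=s$ and $d/n\to\infty$. Let $11\le\Lambda\le d/n$ with $\Lambda=o(s)$. Take*

$$\mathbf\Sigma=\Lambda\mathbf v\mathbf v^\top\oplus(2)\oplus\mathbf I_{d-s},$$

*where $\mathbf v$ is the constant unit vector on $s-1$ coordinates. Then $\mathrm{OPT}(\mathbf\Sigma)=1$. With probability tending to one, every global maximizer $\hat{\mathbf V}$ of $\widehat R$, with row support $\hat S$, satisfies*

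$$R_{\mathbf\Sigma}(\hat S)\le11/\Lambda,\qquad\|\hat{\mathbf V}^\top\mathbf v\|^2\le11/\Lambda$$

*(proved in Appendix B.10).*

With $\Lambda=22$, the subspace error $1-\|\mathbf V^\top\hat{\mathbf V}\|_F^2/2$ is at least $1/4$, where $\mathbf V$ holds the two leading eigenvectors. If $d/n=o(s)$, the choice $\Lambda=d/n$ leaves a share of at most $11n/d$. This does not contradict Theorem 7 or Corollary 11 of [3], which assume accurate or sparse normalizers. It shows that the $s\ln d$ rate does not extend to the normalizers that the algorithm of [3] uses.

## 3 AN ESTIMATOR THAT HEDGES ACROSS SCALES

We treat two kinds of component separately. If $\lambda_j$ is well above $L\lambda_k$, we estimate it up to a constant. The other eigenvalues span only about $\ln L$ multiplicative scales, and we reserve part of the budget for each scale.

### 3.1 LOWER CONFIDENCE BOUNDS FOR THE NORMALIZERS

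Put $L_+=\max\{L,1\}$.

**Lemma 5 (Large eigenvalues can be estimated).** *In Setting 1, there are statistics $b_1,\dots,b_k\ge0$ and an absolute constant $C_0\ge1$ such that, with probability tending to one uniformly over $\Theta(d,m,k)$,*

$$b_j\le\lambda_j\le C_0(b_j+L_+\lambda_k)\qquad\text{for all }j\in[k] \tag{3}$$

*(proved in Appendix B.2).*

The two terms in $L$ come from two statistics. A search over $m$-sparse subspaces gives $D/n$. Removing the common bias of the sample eigenvalues gives $\sqrt{d/n}$.

### 3.2 SEVERAL SUPPORTS CAN SHARE ONE BUDGET

**Lemma 6 (Merging).** *Let $\mathbf A\succcurlyeq0$ be $d\times d$ and let $45k\le s\le d$. Given supports $S_i$ of size at most $s$ and weights $w_i\ge0$ that sum to one, there is a support $S$ of size at most $s$ with*

$$\lambda_j(\mathbf A_S)\ge\big(1-3\sqrt{5k/s}\big)\max_i w_i\lambda_j(\mathbf A_{S_i})\qquad\text{for all }j\in[k]$$

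*(proved in Appendix B.3).*

This is a direct consequence of the rounding theorem of Allen-Zhu, Li, Singh and Wang [1].

### 3.3 THE ALGORITHM

Let $\kappa_j=\max_{|S|\le s}\lambda_j(\widehat{\mathbf\Sigma}_S)$, and let $U_j$ attain this maximum. Put $K=2C_0L_+$ and $J=\lfloor\ln K\rfloor+1$.

**Algorithm 1.**

1. Let $S_0$ maximize $\min_{j:\,b_j>0}\lambda_j(\widehat{\mathbf\Sigma}_S)/b_j$ over $|S|\le s$. Choose it arbitrarily if all $b_j$ vanish.
2. For $i\in[J]$, let $j(i)$ be the largest $j\le k$ with $\kappa_j\ge e^{i-1}\kappa_k$, or $1$ if there is none. Set $S_i=U_{j(i)}$.
3. Merge these supports by Lemma 6, with $\mathbf A=\widehat{\mathbf\Sigma}$, $w_0=1/(1+\sqrt J)$ and $w_1=\dots=w_J=1/(J+\sqrt J)$.

**Theorem 7 (Attainable shares).** *In Setting 1, merging $U_1,\dots,U_k$ with equal weights attains the share $(1-o(1))/k$. Algorithm 1 attains*

$$(1-o(1))\min\left\{\frac1{2C_0(1+\sqrt J)},\ \frac1{e(J+\sqrt J)}\right\}.$$

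*This is $(1-o(1))/(e\ln L)$ if $L\to\infty$, and is bounded away from zero if $L=O(1)$ (proved in Appendix B.4).*

Levels spaced by a factor $a$ lose $a$ within a level and divide the budget among $\ln L/\ln a$ levels. The product is smallest at $a=e$. The next section shows that, for $k\ge\ln^5L$, no other strategy does better.

## 4 A MATCHING LOWER BOUND

We construct a covariance with a known part and a hidden part. The known part contains many blocks that compete for the budget. The hidden part contains undetectable spikes, whose number and sizes determine which block matters. Throughout this section $L\to\infty$, the constant $\eta\in(0,1/10]$ is fixed, and $\theta=L^{1-\eta}$.

### 4.1 HIDDEN SPIKES

Let $r\le k$ with $r=L^{o(1)}$. Put $\ell=\lfloor m/(2r)\rfloor$, $B=\lfloor d/m\rfloor$ and $d_0=\ell B$. Divide $d_0$ coordinates into $\ell$ groups of size $B$. Draw a unit vector $\mathbf u$ by choosing one coordinate uniformly in each group and giving it the value $\pm\ell^{-1/2}$ with a uniform sign, all independently.

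**Lemma 8 (Undetectability).** *Uniformly over $0\le\vartheta\le\theta$, the total variation distance between $\mathbb E_{\mathbf u}\,\mathcal N(\mathbf 0,\mathbf I_{d_0}+\vartheta\mathbf u\mathbf u^\top)^{\otimes n}$ and $\mathcal N(\mathbf 0,\mathbf I_{d_0})^{\otimes n}$ is $o(1/r)$ (proved in Appendix B.5).*

### 4.2 BLOCKS THAT RESIST CONCENTRATION

For the constant $e$, we need blocks in which a fraction $x$ of the coordinates keeps little more than a fraction $x$ of the variance, in all but a few directions.

**Lemma 9 (Balanced blocks).** *Let $\rho\ge1$ be a power of two and $s_0$ a multiple of $\rho^2$. There is an $s_0\times s_0$ orthogonal projector $\mathbf F_\rho$ of rank $\rho$ with the following properties.*

*(i) For each $x\in[0,1]$, some $U$ with $|U|\le xs_0+\rho^2$ has $\lambda_\rho((\mathbf F_\rho)_U)\ge x$.*

*(ii) If $|U|=xs_0$ and $\zeta>0$, then $(\mathbf F_\rho)_U$ has at most $2x/\zeta^2$ eigenvalues above $x+\zeta$. If $\rho=1$, it has none above $x$ (proved in Appendix B.6).*

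### 4.3 THE CONSTRUCTION

Choose a fixed integer $P\ge1$, a power of two $\rho_0\ge1$ and an integer $T\ge1$. Set

$$q=e^\eta,\qquad Q=2Pq^P/\eta,\qquad \tau_0=L^{1-2\eta}.$$

There are $T$ stages of $P$ blocks each, so $N=TP$ blocks in all. For $t\in[T]$ and $0\le p<P$, block $(t,p)$ has rank $2^p\rho_0$ and level $\tau_{t,p}=\tau_0Q^{-t}q^{-p}$. A stage has rank $\bar\rho=(2^P-1)\rho_0$, and the total rank is $r=T\bar\rho$. With $M=(2^{P-1}\rho_0)^2$, we require

$$Q^T\le L^{1-3\eta},\qquad r\le k,\qquad r=L^{o(1)},\qquad NM=o(s). \tag{4}$$

Let $s_0$ be the largest multiple of $M$ not exceeding $(1-2\eta)s$, and put

$$\mathbf\Gamma=\bigoplus_{t,p}\tau_{t,p}\,\mathbf F_{2^p\rho_0}.$$

To block $(t,p)$ we associate the index $h=(t-1)\bar\rho+2^p\rho_0$ and the random $d\times d$ covariance

$$\mathbf\Sigma^{t,p}=\theta\mathbf I_{k-r}\ \oplus\ \mathbf\Gamma\ \oplus\ \bigoplus_{a=1}^r\big(\mathbf I_{d_0}+(\theta_a-1)\mathbf u_a\mathbf u_a^\top\big)\ \oplus\ \mathbf 0. \tag{5}$$

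Here the $\mathbf u_a$ are independent copies of $\mathbf u$, and

$$\theta_a=\begin{cases}\theta,&a\le h,\\ \tau_0,&h<a\le t\bar\rho,\\ 1,&a>t\bar\rho.\end{cases}$$

The spikes of size $\theta$ make the $h$-th eigenvalue retained from $\mathbf\Gamma$ the bottleneck. Those of size $\tau_0$ put the eigengap at position $k$.

Write $\mathbf\Gamma_S$ for the restriction of $\mathbf\Gamma$ to its coordinates in $S$. We say that $S$ **serves** block $(t,p)$ at share $\alpha$ if $\lambda_h(\mathbf\Gamma_S)\ge\alpha\tau_{t,p}$.

**Lemma 10 (Success forces a block to be served).** *Assume (4). Eventually, for every block and every choice of the $\mathbf u_a$, the matrix $\mathbf\Sigma=\mathbf\Sigma^{t,p}$ lies in $\Theta(d,m,k)$. Moreover, if $\alpha\ge L^{-\eta/2}$, $|S|\le s$ and $R_{\mathbf\Sigma}(S)\ge\alpha\,\mathrm{OPT}(\mathbf\Sigma)$, then $S$ serves block $(t,p)$ at share $\alpha$ (proved in Appendix B.7).*

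By Lemma 8 the data do not reveal $(t,p)$, so a reliable estimator must serve almost all blocks at once. Counting the coordinates that this requires gives the lower bound.

**Theorem 11 (Lower bound).** *In Setting 1, let $L\to\infty$ and fix $\pi\in(0,1]$. Suppose that an estimator achieves $R_{\mathbf\Sigma}(\hat S)\ge\alpha\,\mathrm{OPT}(\mathbf\Sigma)$ with probability at least $\pi-o(1)$, uniformly over $\Theta(d,m,k)$. Then $\limsup\alpha/\alpha^\star\le16/\pi$. If $k=o(\ln L)$ or $k\ge\ln^5L$, then $\limsup\alpha/\alpha^\star\le1/\pi$ (proved in Appendix B.8).*

## 5 LIMITATIONS

Our estimator searches over supports, and we analyze it only for Gaussian data with $s/k\to\infty$. For $k$ between order $\ln L$ and $\ln^5L$, we determine the share only up to a constant. In the hard instances of Section 4 the optimum itself tends to zero, so Theorem 2 concerns relative loss and gives no constant additive gap.

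## 6 CONCLUSION

The trace of a support depends only on the selected features. Its worst-case retention also depends on eigenvalues that those features cannot reveal. With $n=o(m\ln(ed/m))$ samples in Setting 1, this costs a factor of order $\min\{k,e\ln L\}$, and dividing the budget among variance scales is minimax optimal up to a constant. The $s\ln d$ guarantee of [3] therefore does not extend to near-optimal retention under a small budget, for any estimator, once $k\ge2$.

# Supplementary Material

## A RELATED WORK

**Sparse subspace estimation.** The minimax bounds in [5, 14] concern recovery of the leading subspace or of the covariance. They do not by themselves bound our loss: by Proposition 1, known normalizers allow a nearly optimal support to be chosen with far fewer samples than recovery needs. The criterion (1) and the sparse normalizers $\kappa_j$ are from [3]. The worst case in [7] ranges over data domains, and not over components. We know of no earlier minimax bound for the share of optimal retention.

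**Spike detection.** Detection limits are studied in [4, 5] for sparse spikes and in [12, 13] for dense spikes and general priors. Lemma 8 uses the standard conditioned second-moment method, as in [13]. We include a proof because we need diverging spikes, whereas Proposition 2 of [5] treats spikes of size at most one. Bias correction through the $n\times n$ Gram matrix appears in [15]. Lemma 5 combines that idea with an observable error bound.

**Hedging and rounding.** Averaging solutions for geometrically spaced targets is a standard device in simultaneous optimization [8]. The rounding theorem is from [1], and the sign vectors in Lemma 9 come from the BCH construction of limited independence [2]. Our contribution is the minimax theorem, together with the construction (5) and the counting argument that give its constant.

## B PROOFS

"With high probability" means with probability tending to one, uniformly over the class. We use the following bound from [6]. For an $a\times b$ standard Gaussian matrix $\mathbf G$, with probability at least $1-2e^{-x^2/2}$,

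$$\sqrt a-\sqrt b-x\le\|\mathbf G\mathbf v\|\le\sqrt a+\sqrt b+x\qquad\text{for all unit }\mathbf v. \tag{S1}$$

Take $x^2=4s\ln(ed/s)$ and a union bound over the at most $(ed/s)^s$ supports of size $s$. By (2), there is a deterministic $\xi\to0$ such that, with high probability,

$$(1-\xi)\mathbf\Sigma_S\preccurlyeq\widehat{\mathbf\Sigma}_S\preccurlyeq(1+\xi)\mathbf\Sigma_S\qquad\text{for all }|S|\le s. \tag{S2}$$

### B.1 PROOF OF PROPOSITION 1

By (S2), every $\lambda_j(\mathbf\Sigma_S)$ is estimated within a factor $1\pm\xi$. This proves the claims for the trace and for known normalizers.

If $D=o(n)$, then (S1) with $x^2=2D+\sqrt n$ gives the analogue of (S2) for supports of size $m$. Interlacing and sparsity give $\max_{|U|\le m}\lambda_j(\mathbf\Sigma_U)=\lambda_j$ for $j\le k$. Hence $\max_{|U|\le m}\lambda_j(\widehat{\mathbf\Sigma}_U)=(1+o(1))\lambda_j$ uniformly in $j\le k$, and we use these values as normalizers. ∎

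### B.2 PROOF OF LEMMA 5

Write $\mathbf\Sigma=\mathbf V\mathbf\Lambda\mathbf V^\top+\mathbf\Sigma_\perp$, where the first term contains the top $k$ eigenpairs. A data matrix with $n'$ rows decomposes as

$$\mathbf X=\mathbf G\mathbf\Lambda^{1/2}\mathbf V^\top+\mathbf Z.$$

Here $\mathbf G$ is $n'\times k$ standard Gaussian, the rows of $\mathbf Z$ have covariance $\mathbf\Sigma_\perp\preccurlyeq\lambda_k\mathbf I$, and $\mathbf Z\mathbf V=\mathbf 0$. We take $n'=\lfloor n/2\rfloor$ in Case 1 and $n'=n$ in Case 2. With high probability, the squared singular values of $\mathbf G$ lie in $[n'/2,2n']$.

**Case 1, $L=D/n$.** Let $\mathbf X$ be the first half of the sample. Among $j$-dimensional subspaces supported on at most $m$ coordinates, let $E_j$ maximize the minimum of $\|\mathbf X\mathbf v\|$ over its unit vectors. Comparison with the span of the top $j$ eigenvectors shows that this minimum is at least $\sqrt{n'\lambda_j/2}$.

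By (S1) with $x^2=2D+n$ and a union bound, with high probability $\|\mathbf Z\mathbf v\|\le C\sqrt{\lambda_k(n+D)}$ for all $m$-sparse unit vectors. Every unit $\mathbf v\in E_j$ then satisfies

$$\sqrt{n'\lambda_j/2}\le\sqrt{2n'\,\mathbf v^\top\mathbf\Sigma\mathbf v}+C\sqrt{\lambda_k(n+D)}.$$

Let $\beta_j$ be the minimum of $\mathbf v^\top\mathbf\Sigma\mathbf v$ over unit $\mathbf v\in E_j$. Courant–Fischer and the last display give $\beta_j\le\lambda_j\le C(\beta_j+L_+\lambda_k)$.

Define $b_j$ as half of the same minimum, computed with the sample covariance of the second half. Conditionally on $E_j$, (S1) gives $\beta_j/4\le b_j\le\beta_j$ except with probability $2e^{-n/C}$. A union bound over $j\le k\le n$ proves (3).

**Case 2, $L=\sqrt{d/n}$.** Put

$$\mathbf W=\mathbf X\mathbf X^\top=\mathbf G\mathbf\Lambda\mathbf G^\top+\mathbf Z\mathbf Z^\top,\qquad \mathbf E=\mathbf Z\mathbf Z^\top-(\operatorname{tr}\mathbf\Sigma_\perp)\mathbf I_n.$$

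Let $\varepsilon=2\|\mathbf E\|/n$ and $\Phi=\|\mathbf\Sigma_\perp\|_F\le\lambda_k\sqrt d$.

For a fixed unit $\mathbf y$, the variable $\mathbf y^\top\mathbf E\mathbf y$ is distributed as $\sum_{i>k}\lambda_i(g_i^2-1)$ with independent standard normal $g_i$. By [11, Lemma 1], its absolute value exceeds $2\Phi\sqrt x+2\lambda_kx$ with probability at most $2e^{-x}$. Taking $x=4n$ on a $1/4$-net of size at most $9^n$ gives, with high probability,

$$\varepsilon\le C(\Phi/\sqrt n+\lambda_k)\le CL_+\lambda_k. \tag{S3}$$

Define the statistics $a_j=(\lambda_j(\mathbf W)-\lambda_n(\mathbf W))/n$ and $\nu=a_{k+1}$. Weyl's inequality gives

$$\lambda_j/2-\varepsilon\le a_j\le2\lambda_j+\varepsilon\quad(j\le k),\qquad \nu\le\varepsilon. \tag{S4}$$

We next bound $\varepsilon$ in terms of $\nu$. The matrix $\mathbf W-\mathbf Z\mathbf Z^\top$ is positive semidefinite of rank at most $k$, so

$$\lambda_n(\mathbf W)\le\lambda_i(\mathbf Z\mathbf Z^\top)\le\lambda_{k+1}(\mathbf W)\qquad(k<i\le n-k).$$

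Thus all but $2k$ eigenvalues of $\mathbf Z\mathbf Z^\top-\lambda_n(\mathbf W)\mathbf I$ have absolute value at most $n\nu$. The others have absolute value at most $n\varepsilon$, because $|\lambda_n(\mathbf W)-\operatorname{tr}\mathbf\Sigma_\perp|\le\|\mathbf E\|$. Bounding the off-diagonal entries by the Frobenius norm, the rows $\mathbf z_a$ of $\mathbf Z$ satisfy

$$\sum_{a\ne b}\langle\mathbf z_a,\mathbf z_b\rangle^2\le n^3\nu^2+2kn^2\varepsilon^2.$$

Each summand has mean $\Phi^2$ and second moment at most $9\Phi^4$, and summands with disjoint indices are independent. The sum therefore has variance $O(n^3\Phi^4)$. By Chebyshev's inequality it is at least $n^2\Phi^2/2$ with probability $1-O(1/n)$. Hence

$$\Phi^2/n\le2\nu^2+4(k/n)\varepsilon^2.$$

Substituting in (S3) and using $k/n\to0$ gives $\varepsilon\le C_1(\nu+\lambda_k)$ for an absolute constant $C_1$.

Set $b_j=\max\{a_j-C_1\nu,0\}/(2+C_1)$. By (S4), $a_j-C_1\nu\le2\lambda_j+C_1\lambda_k$, so $b_j\le\lambda_j$. Also

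$$\lambda_j\le2a_j+2\varepsilon\le2(2+C_1)b_j+2(C_1+1)\varepsilon,$$

and (S3) completes the proof. ∎

### B.3 PROOF OF LEMMA 6

We use Theorem 2.1 of [1] in the form established there in (2.1) and (2.2). Let $\epsilon\in(0,1/3]$ and $5k/\epsilon^2\le s\le d$. For any $\mathbf y_1,\dots,\mathbf y_d\in\mathbb R^k$ and $\omega\in[0,1]^d$ with $\sum_l\omega_l\le s$, there is $S$ with $|S|\le s$ and

$$\sum_{l\in S}\mathbf y_l\mathbf y_l^\top\succcurlyeq(1-3\epsilon)\sum_l\omega_l\mathbf y_l\mathbf y_l^\top.$$

Write $\mathbf A$ as the Gram matrix of $\mathbf a_1,\dots,\mathbf a_d\in\mathbb R^d$. Put $\omega=\sum_iw_i\mathbf 1_{S_i}$ and $\mathbf H=\sum_l\omega_l\mathbf a_l\mathbf a_l^\top$. Since $\mathbf H\succcurlyeq w_i\sum_{l\in S_i}\mathbf a_l\mathbf a_l^\top$, we have $\lambda_j(\mathbf H)\ge w_i\lambda_j(\mathbf A_{S_i})$ for every $i$.

Let $\mathbf O$ contain the top $k$ eigenvectors of $\mathbf H$. Apply the theorem to $\mathbf y_l=\mathbf O^\top\mathbf a_l$ with $\epsilon=\sqrt{5k/s}$. By interlacing, for $j\le k$,

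$$\lambda_j(\mathbf A_S)\ge\lambda_j\Big(\sum_{l\in S}\mathbf y_l\mathbf y_l^\top\Big)\ge(1-3\epsilon)\lambda_j(\mathbf H).\qquad∎$$

### B.4 PROOF OF THEOREM 7

Work on the events (S2) and (3), and put $\mu=(1-\xi)\mathrm{OPT}(\mathbf\Sigma)$. This is positive because $\mathbf\Sigma$ has rank at least $k$. An optimal support $S^\circ$ satisfies

$$\kappa_j\ge\lambda_j(\widehat{\mathbf\Sigma}_{S^\circ})\ge\mu\lambda_j\ge\mu b_j\qquad(j\le k). \tag{S5}$$

The claim for equal weights follows from Lemma 6 and (S2). For Algorithm 1, fix $j\le k$.

If $\lambda_j>K\lambda_k$, then (3) gives $b_j\ge\lambda_j/(2C_0)$. By (S5) the maximum in step 1 is at least $\mu$. Hence $\lambda_j(\widehat{\mathbf\Sigma}_{S_0})\ge\mu\lambda_j/(2C_0)$.

If $\lambda_j\le K\lambda_k$, put $y=\min\{\kappa_j,K\kappa_k\}$. Then $y\ge\mu\lambda_j$ by (S5), and $\kappa_k\le y\le K\kappa_k$. Choose $i\in[J]$ with $e^{i-1}\kappa_k\le y<e^i\kappa_k$. We have $j\le j(i)$, so

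$$\lambda_j(\widehat{\mathbf\Sigma}_{S_i})\ge\kappa_{j(i)}\ge e^{i-1}\kappa_k\ge\mu\lambda_j/e.$$

In either case, Lemma 6 and (S2) give the stated share for component $j$. ∎

### B.5 PROOF OF LEMMA 8

We first record that, eventually,

$$m\ge Ls. \tag{S6}$$

Indeed, $m\ln(ed/m)\ge Ln\ge Ls\ln(ed/s)$. The function $x\ln(ed/x)$ increases on $[1,d]$, so $m>s$. Then $\ln(ed/m)\le\ln(ed/s)$, which gives (S6). In particular $\ell\ge m/(4r)$, $B\ge d/(2m)$ and $d_0\ge d/(8r)$.

**Step 1, a small parameter.** Put

$$A=\ln(ed/m),\qquad y=\frac{2n\theta}{\ell},\qquad\beta=\frac{n\theta^2e^y}{d_0}=\frac{\theta ye^y}{2B}.$$

Since $n\le mA/L$, eventually $y\le8rL^{-\eta}A\le L^{-\eta/2}A\le A/4$.

If $y\le1$, then $n\le d/L^2$ gives $\beta\le8erL^{-2\eta}$. If $y>1$, then $A>L^{\eta/2}$. In that case $ye^y\le e^{A/2}$ and $2B\ge e^{A-1}$ give $\beta\le L\exp(1-L^{\eta/2}/2)$. In both cases $\beta\le L^{-\eta}$ eventually.

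**Step 2, the second moment.** The spiked data matrix can be written as $\mathbf Z+\sqrt\vartheta\,\mathbf g\mathbf u^\top$, with $\mathbf Z$ and $\mathbf g\in\mathbb R^n$ standard Gaussian. Condition $\mathbf g$ on $\|\mathbf g\|^2\le2n$. This changes the law by at most $e^{-n/8}$ in total variation. The $\chi^2$ divergence of the conditioned mixture from the law of $\mathbf Z$ satisfies

$$1+\chi^2=\mathbb E\exp\big(\vartheta\langle\mathbf g,\mathbf g'\rangle\langle\mathbf u,\mathbf u'\rangle\big),$$

where primes denote independent copies. Put $z=\vartheta\langle\mathbf g,\mathbf g'\rangle$, so that $|z|\le y\ell$. Using $\cosh x-1\le x^2e^{|x|}/2$,

$$\mathbb E_{\mathbf u,\mathbf u'}e^{z\langle\mathbf u,\mathbf u'\rangle}=\Big(1+\frac{\cosh(z/\ell)-1}{B}\Big)^\ell\le\exp\Big(\frac{z^2e^y}{2d_0}\Big)\le\exp\Big(\frac{\beta\langle\mathbf g,\mathbf g'\rangle^2}{2n}\Big).$$

Removing the conditioning on $\mathbf g'$ costs a factor of at most $(1-e^{-n/8})^{-1}$. Given $\mathbf g$, the inner product is then Gaussian with variance at most $2n$. Thus

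$$1+\chi^2\le(1-e^{-n/8})^{-1}(1-2\beta)^{-1/2}.$$

The total variation distance is therefore $O(L^{-\eta/2}+e^{-n/16})$. This is $o(1/r)$ because $r=L^{o(1)}$ and $r\le k\le n$. ∎

### B.6 PROOF OF LEMMA 9

For $\rho=1$, take the projector onto the constant vector. Both claims are immediate.

For $\rho\ge2$, let $\mathbb F$ be the field with $\rho$ elements and $\operatorname{Tr}$ its trace to $\mathbb F_2$. For $f=(f_1,f_2)\in\mathbb F^2$, define $\mathbf w_f\in\{\pm1\}^{\mathbb F}$ by

$$\mathbf w_f(z)=(-1)^{\operatorname{Tr}(f_1z+f_2z^3)}.$$

For $z\ne z'$, the function $f\mapsto\mathbf w_f(z)\mathbf w_f(z')$ is the non-trivial character indexed by $(z+z',z^3+z'^3)$. This index determines $\{z,z'\}$, since the identity $z^3+z'^3=(z+z')^3+zz'(z+z')$ determines the product $zz'$. These $\binom\rho2$ functions are therefore orthonormal and have mean zero under the uniform measure. In particular, $\sum_f\mathbf w_f\mathbf w_f^\top=\rho^2\mathbf I_\rho$.

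Let $\mathbf F_\rho$ be the Gram matrix of $s_0/\rho^2$ copies of the family $\{\mathbf w_f/\sqrt{s_0}\}$. It is a projector of rank $\rho$. Taking $\lceil xs_0/\rho^2\rceil$ complete copies proves (i).

For (ii), the non-zero eigenvalues of $(\mathbf F_\rho)_U$ are those of $\mathbf H=s_0^{-1}\sum_{l\in U}\mathbf w_{f(l)}\mathbf w_{f(l)}^\top$, where $f(l)$ is the label of coordinate $l$. The diagonal entries of $\mathbf H$ equal $x$. Its entries above the diagonal are the inner products of $\mathbf 1_U$ with orthonormal functions on $[s_0]$, under the uniform measure. Bessel's inequality gives $\|\mathbf H-x\mathbf I\|_F^2\le2x$, which proves (ii). ∎

### B.7 PROOF OF LEMMA 10

**Step 1, membership in the class.** The first two summands of (5) occupy at most $(N+1)s\le m/2$ coordinates, by (S6) and $N\le r=L^{o(1)}$. The hidden blocks occupy $rd_0\le d/2$ coordinates, so the construction fits in dimension $d$. Their spikes use at most $r\ell\le m/2$ coordinates. Thus all eigenvectors with eigenvalue above one are supported on a common set of size at most $m$.

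In decreasing order, the spectrum begins with:

- $k-r+h$ copies of $\theta$;
- $t\bar\rho-h$ copies of $\tau_0$;
- the $r-t\bar\rho$ non-zero eigenvalues of stages $1,\dots,T-t$.

These are $k$ eigenvalues, each at least $\tau_0Q^{-(T-t)}q^{-P}$. The next one is $\tau_0Q^{-(T-t+1)}\ge L^\eta$. Hence $\lambda_{k+1}/\lambda_k\le q^P/Q\le1/2$, and $\mathbf\Sigma\in\Theta(d,m,k)$.

**Step 2, the optimum is at least $\tau_{t,p}/\theta$.** Put $\epsilon=q^PL^{-\eta}$. Form $S^\circ$ from the first $k-r$ coordinates and all of block $(t,p)$, together with the following sets from Lemma 9(i):

- in each block $(t',p')$ with $t'<t$, the set for $x=\max\{\tau_{t,p}/\tau_{t',p'},\epsilon\}$;
- in each remaining block, the set for $x=\epsilon$.

Since $\tau_{t,p}/\tau_{t',p'}\le q^PQ^{t'-t}$, eventually

$$|S^\circ|\le k+s_0\Big(1+\frac{Pq^P}{Q-1}+N\epsilon\Big)+NM\le(1+\eta)(1-2\eta)s+o(s)\le s.$$

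The first $k-r$ retention ratios equal one. Consider position $k-r+j$, where the retained eigenvalue is $\lambda_j(\mathbf\Gamma_{S^\circ})$.

The earlier stages and block $(t,p)$ supply $h$ eigenvalues of size at least $\tau_{t,p}$. So for $j\le h$ the ratio is at least $\tau_{t,p}/\theta$.

For $h<j\le r$, put $t''=\lceil j/\bar\rho\rceil\ge t$. Then

$$\lambda_j(\mathbf\Gamma_{S^\circ})\ge\epsilon\lambda_j(\mathbf\Gamma)\ge L^{-\eta}\tau_0Q^{-t''},\qquad\lambda_{k-r+j}(\mathbf\Sigma)\le\tau_0Q^{-(t''-t)}.$$

The ratio is at least $L^{-\eta}Q^{-t}\ge\tau_{t,p}/\theta$.

**Step 3, a successful support serves the block.** Restricted to at most $s$ coordinates, a hidden block has eigenvalues at most

$$1+\theta s/\ell\le1+4rL^{-\eta}\le2,$$

by (S6). Looking at position $k-r+h$, every $S$ with $|S|\le s$ therefore satisfies

$$R_{\mathbf\Sigma}(S)\le\max\{\lambda_h(\mathbf\Gamma_S),2\}/\theta.$$

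If $R_{\mathbf\Sigma}(S)\ge\alpha\,\mathrm{OPT}(\mathbf\Sigma)$, Step 2 shows that this maximum is at least $\alpha\tau_{t,p}$. Eventually $\alpha\tau_{t,p}\ge L^{\eta/2}q^{-P}>2$, so $\lambda_h(\mathbf\Gamma_S)\ge\alpha\tau_{t,p}$. ∎

### B.8 PROOF OF THEOREM 11

Since $L^{-\eta/2}=o(\alpha^\star)$, we may restrict attention to terms of the sequence with $\alpha\ge L^{-\eta/2}$.

**Step 1, one support serves many blocks.** Take any parameters satisfying (4). Let $\mathbb P_0$ be the law of the data when every $\theta_a$ in (5) equals one. The $r$ hidden blocks are independent, so Lemma 8 shows that each mixture (5) is within $o(1)$ of $\mathbb P_0$ in total variation, uniformly in $(t,p)$.

The event that $\hat S$ serves a given block is defined without reference to the $\mathbf u_a$. By Lemma 10 it has probability at least $\pi-o(1)$ under the corresponding mixture, and hence under $\mathbb P_0$. Averaging over the blocks, some support $S$ with $|S|\le s$ serves at least $(\pi-o(1))N$ of them.

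Number the blocks $1,\dots,N$ by decreasing level, and write their levels as $\tau_1>\dots>\tau_N$. Suppose that $S$ has $x_ls_0$ coordinates in block $l$. Eventually

$$\sum_lx_l\le s/s_0\le1+3\eta. \tag{S7}$$

**Step 2, blocks of rank one.** Take $P=\rho_0=1$ and

$$T=\min\{k,\lfloor(1-3\eta)\ln L/\ln Q\rfloor\}.$$

Then $r=N=T$ and $M=1$, so (4) holds.

If $S$ serves block $i$, then $\mathbf\Gamma_S$ has $i$ eigenvalues of size at least $\alpha\tau_i$. Earlier blocks supply at most $i-1$ of them, so some $l\ge i$ has $x_l\tau_l\ge\alpha\tau_i$. Charge $i$ to one such $l$. A block $l$ that receives $z\ge1$ charges receives one from an index at most $l-z+1$. Therefore

$$x_l\ge\alpha Q^{z-1}\ge\alpha z.$$

Summing and using (S7) gives $\alpha(\pi-o(1))T\le1+3\eta$.

For $\eta=1/10$ we have $(1-3\eta)/\ln Q>0.226$, and $1.3e/0.226<16$. This proves $\limsup\alpha/\alpha^\star\le16/\pi$. If $k=o(\ln L)$, then $T=k$ eventually for every fixed $\eta$. Letting $\eta\downarrow0$ gives $\limsup\alpha k\le1/\pi$.

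**Step 3, the constant $e$.** Suppose that $k\ge\ln^5L$. Choose the constant $P$ so large that

$$\ln Q=\eta P+\ln(2P/\eta)\le(1+\eta)\eta P,$$

and take $T=\lfloor(1-3\eta)\ln L/\ln Q\rfloor$. Then

$$\eta N\ge\Big(\frac{1-3\eta}{1+\eta}-o(1)\Big)\ln L. \tag{S8}$$

Put $\zeta=\eta/N$, and let $\rho_0$ be the least power of two above $3/\zeta^2$. For fixed $\eta$ we have $r=O(\ln^3L)$ and $NM=O(\ln^5L)=O(k)=o(s)$. Thus (4) holds eventually.

Call an eigenvalue of the restriction of block $l$ to $S$ *exceptional* if it exceeds $(x_l+\zeta)\tau_l$. By Lemma 9(ii) and (S7), all blocks together have at most $2(1+3\eta)/\zeta^2<\rho_0$ exceptional eigenvalues.

Suppose that $S$ serves block $i=(t,p)$. The earlier blocks have total rank

$$(t-1)\bar\rho+(2^p-1)\rho_0=h-\rho_0.$$

So at least $\rho_0$ eigenvalues of size at least $\alpha\tau_i$ come from blocks $l\ge i$, and one of them is not exceptional. Its block satisfies $(x_l+\zeta)\tau_l\ge\alpha\tau_i$. Charge $i$ to that block.

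Consecutive levels differ by a factor of at least $e^\eta$. A block with $z\ge1$ charges therefore satisfies

$$x_l+\zeta\ge\alpha e^{\eta(z-1)}\ge\alpha e^{1-\eta}\eta z,$$

where we used $e^y\ge ey$. Summing over the blocks gives

$$\alpha e^{1-\eta}\eta(\pi-o(1))N\le1+4\eta.$$

Together with (S8), this yields

$$\limsup\ \alpha\,e\ln L\le\frac{e^\eta(1+4\eta)(1+\eta)}{\pi(1-3\eta)}.$$

Here $\alpha^\star=1/(e\ln L)$ eventually, and letting $\eta\downarrow0$ completes the proof. ∎

### B.9 PROOF OF COROLLARY 3

Part (i) follows from Proposition 1 and Theorem 2. For (ii), if $n=\Omega(D)$ then $L=O(1)$, and Theorem 7 gives a constant share. Otherwise $L\to\infty$ along a subsequence. Along it $\alpha^\star\to0$, so every attainable share tends to zero by Theorem 11. ∎

### B.10 PROOF OF PROPOSITION 4

The first $s$ coordinates contain both leading eigenvectors, so $\mathrm{OPT}(\mathbf\Sigma)=1$.

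The first $s-1$ data columns all equal $\sqrt{\Lambda/(s-1)}\,\mathbf g$, with $\mathbf g$ standard Gaussian. Let $\mathbf Y$ contain the remaining columns, and let $\widetilde{\mathbf Y}$ be their projection onto $\mathbf g^\perp$. Define

$$f(t)=\max\big\{\|\widetilde{\mathbf Y}\mathbf w\|^2/n:\ \|\mathbf w\|=1,\ \|\mathbf w\|_0\le t\big\},$$

and write $\hat\lambda_j=\lambda_j(\widehat{\mathbf\Sigma})$. By (S1), (S2) and $\Lambda\le d/n$, the following hold with high probability:

- $\|\mathbf g\|^2\ge0.9n$;
- $\|\mathbf Y\mathbf w\|^2\le3n$ for every $s$-sparse unit $\mathbf w$;
- $\mathbf Y\mathbf Y^\top\succcurlyeq\frac34d\,\mathbf I_n$ and $\hat\lambda_1\le\frac94d/n$, so that $\hat\lambda_1\le3\hat\lambda_2$.

**Step 1, noise coordinates raise $f$.** Let $1\le t<s$. Take a set of columns of $\widetilde{\mathbf Y}$ attaining $f(t)$, with top left singular vector $\mathbf y\perp\mathbf g$. The squared inner products of $\mathbf y$ with the other columns sum to at least $3d/4-3n\ge d/2$. One of them is at least $1/2$, and adding that column gives

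$$f(t+1)\ge f(t)+1/(2n). \tag{S9}$$

If a feasible $\mathbf V$ uses $c$ of the first $s-1$ coordinates, interlacing and Courant–Fischer on $\mathbf g^\perp$ give

$$\widehat R(\mathbf V)\le f(s-c)/\hat\lambda_2. \tag{S10}$$

**Step 2, few coordinates of $\mathbf v$ are needed.** Put $c_0=\lceil10(s-1)/\Lambda\rceil$, and let $\mathbf w$ attain $f_0=f(s-c_0)$. Given $\mathbf g$, the vector $\mathbf Y^\top\mathbf g$ is independent of $\widetilde{\mathbf Y}$. Hence, conditionally on $\mathbf g$ and $\widetilde{\mathbf Y}$, the variable $z=\langle\mathbf g,\mathbf Y\mathbf w\rangle/\|\mathbf g\|$ is centered Gaussian with variance at most two.

Let $\mathbf V_0$ have two columns: the constant unit vector on $c_0$ of the first $s-1$ coordinates, and $\mathbf w$. Then

$$\mathbf V_0^\top\widehat{\mathbf\Sigma}\mathbf V_0=\begin{pmatrix}a&z\sqrt{a/n}\\ z\sqrt{a/n}&f_1\end{pmatrix},\qquad a=\frac{c_0\Lambda\|\mathbf g\|^2}{(s-1)n}\ge9,\qquad f_1=f_0+\frac{z^2}n\le3.$$

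The smaller eigenvalue is at least

$$f_1-\frac{az^2}{n(a-f_1)}\ge f_0-\frac{z^2}n.$$

The larger eigenvalue is at least $9$, and $9/\hat\lambda_1\ge f_0/\hat\lambda_2$. Therefore $\widehat R(\mathbf V_0)\ge(f_0-z^2/n)/\hat\lambda_2$.

**Step 3, comparison.** Combining this bound with (S9) and (S10), every global maximizer has $c\le c_0+2z^2$. Since $s/\Lambda\to\infty$, with high probability $c\le11(s-1)/\Lambda$. It follows that

$$\|\hat{\mathbf V}^\top\mathbf v\|^2\le\frac c{s-1}\le\frac{11}\Lambda,\qquad\lambda_1(\mathbf\Sigma_{\hat S})\le\max\Big\{\frac{c\Lambda}{s-1},2\Big\}\le11.$$

The second bound gives $R_{\mathbf\Sigma}(\hat S)\le11/\Lambda$. ∎
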